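# What Raising the Cost Buys in Cost-Sensitive Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user who sees too many missed positives will raise the cost of the positive class. We ask what this is guaranteed to achieve in online learning, and answer the question for the cost-sensitive online gradient descent (CSOGD) framework of Wang, Zhao and Hoi. Consider two learners that use the hinge loss on negatives and arbitrary convex Lipschitz losses on positives. Up to scaling and shifting, exactly one statistic of the positive scores is ordered between them on every stream, namely the difference of the two losses. Every other statistic can move the wrong way by an amount linear in the number of rounds. Thus CSOGD-II lowers the hinge loss of the positive class, up to an error whose exact constant we determine. CSOGD-I has no such property, and no convex Lipschitz loss makes the sensitivity of the sign rule monotone in the cost. We further show that the responses of CSOGD-II to class costs are, up to scale, exactly the nonnegative decreasing monotone maps, and that its guarantee fails under every nonlinear mirror map. Finally, we give a randomized variant whose expected sensitivity is monotone up to a vanishing term.

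**Index Terms**—Cost-sensitive classification; online gradient descent; sensitivity; monotone operators

## 1 Introduction

Cost-sensitive learners expose a parameter $\rho$ that measures the importance of the rare positive class. Wang, Zhao and Hoi [1] proposed two ways to build it into online gradient descent. CSOGD-I requires margin $\rho$ on positives, and CSOGD-II multiplies their hinge loss by $\rho$. They describe the resulting updates as more "frequent" and more "aggressive", respectively, and prove similar bounds for both.

These bounds concern one value of $\rho$ at a time. They leave open a basic question: *on the same stream, does a larger $\rho$ serve the positive class better, and in what sense?*

In batch learning, an exchange of two minimizers shows that a heavier class receives a smaller training loss. An online learner minimizes nothing exactly, and a change of cost alters its entire trajectory. Subtracting two regret bounds does not help, because either run may be far better than every fixed classifier.

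To our knowledge, this question has not been studied for arbitrary streams. Our contributions are as follows: (i) for any two convex Lipschitz losses on positives, we identify all statistics that are guaranteed to improve (Theorem 3); (ii) we characterize how the class losses of CSOGD-II can depend on the costs, with a sharp error term (Theorems 1, 4 and 5); (iii) we show that this behavior is peculiar to Euclidean gradient descent (Theorem 6); (iv) we derive a third loss for which expected sensitivity itself is ordered (Theorem 2).

Section 2 reviews related work. Section 3 states the problem and the new algorithm, and Section 4 contains the analysis. Section 5 draws consequences for anomaly detection, and Section 6 concludes.

## 2 Related Work and Background

Three lines of research are relevant: cost-sensitive classification, online learning, and the comparison of optimizers and learning dynamics.

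### 2.1 Cost-Sensitive Classification

Bach et al. [2] study batch classifiers as the cost asymmetry varies, and Scott [3] characterizes calibrated cost-sensitive surrogates. Lee and Scott [4] constrain support vector machines to be nested across costs. Nested predictions also result from thresholding a single cost-independent forecast [5], and omniprediction provides online guarantees for that approach [6]. We study learners that, as in [1] and its second-order successor [7], put the cost into the training loss.

### 2.2 Online Learning

The analysis in [1] follows Zinkevich [8]. Dynamic regret bounds [8], [9] allow a moving comparator, which could be a second run. However, they control a total loss rather than the loss of one class. Moreover, a run with learning rate $\lambda$ can have path length of order $\lambda T$, which makes the path-length bound linear in $T$.

Our constructions have several precedents. Chatziafratis et al. [10] program a single hinge-loss learner through its examples. Describing iterates by a Gram matrix is standard in performance estimation [11]. Repeated closed loops give linear regret lower bounds in [12].

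### 2.3 Comparing Optimizers and Learning Dynamics

The batch exchange argument is the classical law of supply and demand for a firm [13]. Its extension to cycles is cyclic monotonicity [14, Section 24].

Proposition 1 below is an elementary online version. It tracks the squared distance between two runs, as in stability analysis [15] and incremental passivity [16]. The closest work we know is by Abdelraouf and Shamma [17], who compare the rewards of different learning dynamics under a common payoff signal. Our runs minimize different losses, and our main results are converses that determine which comparisons are possible.

## 3 The Response of Online Classifiers to Costs

### 3.1 Problem Formulation

A stream consists of examples $(\mathbf x_t,y_t)$ with $\|\mathbf x_t\|\le1$ and $y_t\in\{-1,+1\}$. Among the first $T$ examples, $T_p$ are positive and $T_n$ are negative. We call $\mathbf v_t=y_t\mathbf x_t$ the *signed instance* and $z_t=\mathbf w_t\cdot\mathbf v_t$ the *score*. Write $(a)_+=\max(0,a)$ and $h(z)=(1-z)_+$.

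A *learner* is a pair $(\phi,c_n)$. It uses a convex Lipschitz loss $\phi:\mathbb R\to\mathbb R$ on positives and the loss $c_nh$ on negatives, where $c_n>0$. From $\mathbf w_1=0$ it updates

$$
\mathbf w_{t+1}=\mathbf w_t+\lambda b_t\mathbf v_t,\qquad
b_t=\begin{cases}-\phi'(z_t)&y_t=+1,\\ c_n\,\mathrm I_{(z_t<1)}&y_t=-1,\end{cases}
\tag{1}
$$

where $\phi'$ is the right derivative. We call $b_t$ the *step*.

CSOGD-I is the learner $((\rho-z)_+,1)$, and CSOGD-II is $(\rho h,1)$. For a cost vector $\mathbf c=(c_p,c_n)$ with positive entries, the learner $(c_ph,c_n)$ is CSOGD-II with $\rho=c_p/c_n$ and learning rate $\lambda c_n$.

A *statistic* is a function $\psi:\mathbb R\to\mathbb R$ that is bounded on bounded intervals. Its total over the positives is

$$P_\psi=\sum_{t\le T:\,y_t=+1}\psi(z_t).$$

The statistic $\mathrm I_{(z\le0)}$ gives the number of false negatives of the sign rule. The statistic $h$ gives the positive hinge loss $H_p$. We define $H_n$ likewise on negatives and put $\mathbf H=(H_p,H_n)$. For any prediction rule, $M_p$ and $M_n$ count false negatives and false positives.

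Now run two learners on the same stream with the same $\lambda$, and mark their quantities by superscripts. Learner 1 is meant to have the higher cost.

**Definition 1.** The statistic $\psi$ is *ordered* if there is a constant $C$ such that $P^1_\psi-P^2_\psi\le C\lambda T$ for all $\lambda\in(0,1]$, all streams and all $T$. It is *reversible* if there are $\kappa,C>0$ such that, for each $\lambda\in(0,1]$, some infinite stream has $P^1_\psi-P^2_\psi\ge\kappa T-C/\lambda$ for all $T$.

The two properties exclude each other. At $\lambda=1/\sqrt T$, they correspond to worst-case differences of $O(\sqrt T)$ and $\Omega(T)$, respectively.

### 3.2 Algorithms

The following inequality guides the design.

**Proposition 1.** *For $i=1,2$, let $f^i_t$ be convex and let $\mathbf w^i_{t+1}=\mathbf w^i_t-\mathbf g^i_t$ with $\mathbf g^i_t\in\partial f^i_t(\mathbf w^i_t)$. Put $d_t=f^1_t-f^2_t$. Then*

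$$
\sum_{t=1}^T\big(d_t(\mathbf w^1_t)-d_t(\mathbf w^2_t)\big)\le\frac12\|\mathbf w^1_1-\mathbf w^2_1\|^2+\frac12\sum_{t=1}^T\|\mathbf g^1_t-\mathbf g^2_t\|^2 .
$$

**Proof.** Let $\Delta_t=\mathbf w^1_t-\mathbf w^2_t$. Convexity gives

$$f^1_t(\mathbf w^1_t)-f^1_t(\mathbf w^2_t)\le\mathbf g^1_t\cdot\Delta_t,\qquad f^2_t(\mathbf w^2_t)-f^2_t(\mathbf w^1_t)\le-\mathbf g^2_t\cdot\Delta_t.$$

Add these inequalities and sum over $t$, using

$$2(\mathbf g^1_t-\mathbf g^2_t)\cdot\Delta_t=\|\Delta_t\|^2-\|\Delta_{t+1}\|^2+\|\mathbf g^1_t-\mathbf g^2_t\|^2.\qquad\square$$

To order the probability of a miss, we should therefore make the *difference* of the losses proportional to that probability. Let $r(z)=\min(2,h(z))$ be the ramp loss, with its familiar decomposition $r(z)=h(z)-(-1-z)_+$ [18]. Fix an upper limit $\bar\rho$ on the costs of interest. For $0<\rho\le\bar\rho$, define

$$
\phi^{III}_\rho(z)=\rho\,r(z)+\bar\rho\,(-1-z)_+=\rho\,h(z)+(\bar\rho-\rho)(-1-z)_+ .
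\tag{2}
$$

The first expression shows that $\rho$ multiplies only the ramp, and the second shows convexity. Algorithm 1 combines the learner $(\phi^{III}_\rho,1)$ with a prediction rule that errs with probability $r(z_t)/2$.

**Algorithm 1** CSOGD-III.

```
INPUT: learning rate λ; cost ρ; upper limit ρ̄ ≥ ρ
INITIALIZATION: w = 0
for t = 1, ..., T do
    receive x_t
    predict +1 with probability min(1, max(0, (1 + w·x_t)/2)), else −1
    receive y_t and set z = y_t (w·x_t)
    if z ≥ 1 then b = 0
    else if y_t = −1 then b = 1
    else if z ≥ −1 then b = ρ
    else b = ρ̄
    w = w + λ b y_t x_t
end for
```

**Remark.** The algorithm stores one vector and takes time linear in the dimension per round. Its weights do not depend on its random predictions.

## 4 Theoretical Analysis of the Response to Costs

We first derive the guarantees. We then prove two lemmas for constructing streams, and use them to show that the guarantees cannot be extended.

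### 4.1 Guarantees

**Theorem 1.** *On every stream, two runs of CSOGD-II with cost vectors $\mathbf c^1,\mathbf c^2$ satisfy*

$$
(\mathbf c^1-\mathbf c^2)\cdot(\mathbf H^1-\mathbf H^2)\le\frac\lambda2\sum_{k\in\{p,n\}}T_k\max(c^1_k,c^2_k)^2 .
\tag{3}
$$

*In particular, for cost vectors $(\rho_1,1)$ and $(\rho_2,1)$ with $\rho_1>\rho_2>0$,*

$$
H^1_p\le H^2_p+\frac{\lambda(\rho_1^2T_p+T_n)}{2(\rho_1-\rho_2)} .
\tag{4}
$$

**Proof.** Apply Proposition 1 with $f^i_t(\mathbf w)=\lambda c^i_kh(\mathbf w\cdot\mathbf v_t)$ on examples of class $k$. Both steps lie in $[0,\max(c^1_k,c^2_k)]$, so $\|\mathbf g^1_t-\mathbf g^2_t\|\le\lambda\max(c^1_k,c^2_k)$. Divide by $\lambda$. □

**Theorem 2.** *Fix a stream and let $Q=\bar\rho^2T_p+T_n$. For $0<\rho_2<\rho_1\le\bar\rho$, CSOGD-III satisfies*

$$
\mathbb E M^1_p\le\mathbb E M^2_p+\frac{\lambda Q}{4(\rho_1-\rho_2)} .
\tag{5}
$$

*Moreover, let $L^{II}(\mathbf u)$ be the cumulative CSOGD-II loss of a fixed vector $\mathbf u$ at cost $\rho\le\bar\rho$. Then CSOGD-III with cost $\rho$ satisfies*

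$$
2\,\mathbb E[\rho M_p+M_n]\le L^{II}(\mathbf u)+(\bar\rho-\rho)\sum_{y_t=+1}(-1-\mathbf u\cdot\mathbf x_t)_++\frac{\|\mathbf u\|^2}{2\lambda}+\frac{\lambda Q}2 .
$$

**Proof.** By (2), the two losses differ by $(\rho_1-\rho_2)r$ on positives, and they agree on negatives. Steps lie in $[0,\bar\rho]$ on positives and in $[0,1]$ on negatives. Proposition 1 gives $(\rho_1-\rho_2)(P^1_r-P^2_r)\le\lambda Q/2$. Since $P_r=2\,\mathbb EM_p$, this is (5).

For the second claim, apply Proposition 1 with $f^2_t=0$ and $\mathbf w^2_t=\mathbf u$. The learner's cumulative loss exceeds that of $\mathbf u$ by at most $\|\mathbf u\|^2/(2\lambda)+\lambda Q/2$. The learner's loss is at least $2\,\mathbb E[\rho M_p+M_n]$, and the loss of $\mathbf u$ is given by the second expression in (2). □

### 4.2 Steering Several Learners with One Stream

We consider $N$ learners $(\phi_i,c^i_n)$ in one of two situations:

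- **(A)** They are runs of CSOGD-II with distinct cost vectors.
- **(B)** $N=2$, $c^1_n=c^2_n=1$, and $\phi_1-\phi_2$ is not constant.

A *move* consists of a class and a vector $z\in\mathbb R^N$ of desired scores. It determines a vector $b\in\mathbb R^N$ of steps through (1).

Where a learner's loss is a multiple of $h$, we also allow the entry $1^-$. It counts as $1$ in formulas, but its step is the step for scores below $1$. In the $t$-th move of a sequence, it is realized by the actual score $1-2^{-t}$.

Throughout this subsection, constants and limits are uniform in $\lambda\in(0,1]$.

**Lemma 1.** *Assume (A) or (B), and let $B\ge1$. There is a constant $C$ with the following property. Let $\lambda\in(0,1]$, and let a sequence of moves satisfy $\|z_t\|\le B$ and*

$$
\sum_{s\le t}\big(b_sz_s^\top+z_sb_s^\top+\lambda b_sb_s^\top\big)\succeq-BI\qquad\text{for all }t.
\tag{6}
$$

*Then some stream in $\mathbb R^{N+2}$ realizes these moves after a prefix of at most $C/\lambda$ examples. All scores in the prefix lie in $[-C,C]$.*

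**Proof.** Replacing the entries $1^-$ by their actual values leaves the steps unchanged and changes the scores by summable amounts. After enlarging $B$, we may assume that this has been done.

We use the following device. A *push by $\boldsymbol\xi$* presents $J=\lceil C_0/\lambda\rceil$ examples of one class, each with signed instance $\boldsymbol\xi/(\lambda J)$. These instances have norm at most $\|\boldsymbol\xi\|/C_0$, while the weights stay in a bounded set independent of $C_0$ and $\lambda$. For large $C_0$, the instances are thus admissible and all scores lie in $(-1,1)$. A learner whose loss on that class is $ch$ moves by exactly $c\boldsymbol\xi$.

Let $\mathbf a_0,\dots,\mathbf a_{N+1}$ be an orthonormal basis, and let $R$ be a large constant. The asymptotic notation in Steps 1 and 2 refers to $R\to\infty$.

*Step 1: separating the learners.* We arrange that

$$\mathbf w^i\cdot\mathbf a_0=R(s_i+o(1))$$

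for distinct positive numbers $s_i$, with zero coordinates along $\mathbf a_1,\dots,\mathbf a_N$.

Under (A), choose $\alpha\in(0,1)$ so that the numbers $s_i=\alpha c^i_p+(1-\alpha)c^i_n$ are distinct. Push by $\alpha R\mathbf a_0$ with positives, and then by $(1-\alpha)R\mathbf a_0$ with negatives.

Under (B), the function $\phi_1-\phi_2$ is Lipschitz and nonconstant. Hence there is a point $\zeta$ where both losses are differentiable and $\phi_1'(\zeta)\ne\phi_2'(\zeta)$. Choose $s$ larger than both Lipschitz constants, and push by $sR\mathbf a_0+R^2\mathbf a_{N+1}$ with negatives. Then present $\lceil R^3/\lambda\rceil$ positives with instance $R^{-2}(\mathbf a_0+\zeta\mathbf a_{N+1})$.

These positives move the weights by $O(R)$, so all their scores are $\zeta+O(1/R)$. The right derivative of a convex function is continuous at every point of differentiability. The goal is therefore met with $s_i=s-\phi_i'(\zeta)$.

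*Step 2: making the Gram matrix large.* Relabel so that $s_1<\dots<s_N$. Choose $\theta_j\in(s_j,s_{j+1})$, where $s_{N+1}=\infty$. For $j=1,\dots,N$, present $\lceil R/\lambda\rceil$ negatives with signed instance

$$\frac{\mathbf a_0}{R\theta_j}+R^{-2/3}\mathbf a_j .$$

During this step, the $\mathbf a_0$-coordinates change by $O(1)$ and the $\mathbf a_j$-coordinates are $O(R^{1/3})$. Learner $i$ therefore has score $s_i/\theta_j+o(1)$ in block $j$. For large $R$, it updates throughout the block if $i\le j$, and never otherwise.

At the end, $\mathbf w^i\cdot\mathbf a_j=\beta A_{ji}$, where $\beta\ge R^{1/3}$ and $A_{ji}=c^i_n\mathrm I_{(i\le j)}$. The matrix $A$ is triangular and invertible. Let $W$ have columns $\mathbf w^1,\dots,\mathbf w^N$, and put $G=W^\top W$. Then $G\succeq R^{2/3}A^\top A$. Fix $R$ so large that $G\succeq(B^2+B)I$. This completes the prefix, whose length and scores are bounded as claimed.

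*Step 3: realizing the moves.* Suppose $G\succeq B^2I$ and the next move has score vector $z$. The vector $WG^{-1}z$ has squared norm $z^\top G^{-1}z\le1$. Add a vector orthogonal to the columns of $W$ to obtain a unit vector $\mathbf v$. Then $W^\top\mathbf v=z$, so the signed instance $\mathbf v$ realizes the move.

The update replaces $W$ by $W+\lambda\mathbf vb^\top$, and hence $G$ by

$$G+\lambda\big(bz^\top+zb^\top+\lambda bb^\top\big).$$

By (6), the inequality $G\succeq(B^2+B-\lambda B)I\succeq B^2I$ persists. Induction finishes the proof. □

The matrix condition (6) can be reduced to one scalar condition per pair of learners. The reduction inserts negatives on which the learners suffer almost no loss.

**Lemma 2.** *Assume (A) or (B). Suppose a nonempty finite list of moves satisfies*

$$
\gamma_{ij}:=\sum_{\text{moves}}(b_i-b_j)(z_i-z_j)\ge0\qquad\text{for all }i,j.
\tag{7}
$$

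*Then there is $\kappa>0$ such that, for every $\lambda\in(0,1]$, some infinite stream in $\mathbb R^{N+2}$ realizes the list $\kappa T+O(1/\lambda)$ times in its first $T$ rounds. Apart from the prefix of Lemma 1, all other examples are negatives. On these, every learner has positive scores and total hinge loss at most $1$.*

**Proof.** Let $e_i$ be the standard basis vectors of $\mathbb R^N$ and $\mathbf 1$ the all-ones vector. Call $bz^\top+zb^\top$ the *drift* of a move. Put $u_i=\sum_{\text{moves}}b_iz_i$ and $\Gamma=(\gamma_{ij})$. Expanding (7) shows that the list has total drift

$$u\mathbf 1^\top+\mathbf 1u^\top-\Gamma .$$

For each pair $i<j$, append a negative move with $z_i=1^-$, $z_j=1+\gamma_{ij}/c^i_n$, and all other scores equal to $1$. Since $\gamma_{ij}\ge0$, only learner $i$ updates. The drift is

$$c^i_n(e_i\mathbf 1^\top+\mathbf 1e_i^\top)+\gamma_{ij}(e_ie_j^\top+e_je_i^\top).$$

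These moves cancel $\Gamma$. The extended list thus has drift $q\mathbf 1^\top+\mathbf 1q^\top$ for some $q\in\mathbb R^N$.

Next, the negative move with $z_i=1^-$ and all other scores equal to $1$ has drift $c^i_n(e_i\mathbf 1^\top+\mathbf 1e_i^\top)$. Put $q^*=\max(0,q_1,\dots,q_N)$ and $\nu_i=(q^*-q_i)/c^i_n$. Let period $m$ consist of the extended list followed, for each $i$, by $\lfloor m\nu_i\rfloor-\lfloor(m-1)\nu_i\rfloor$ copies of this move.

At any point in period $m$, the accumulated drift is $2mq^*\mathbf 1\mathbf 1^\top+O(1)$. The terms $\lambda bb^\top$ are positive semidefinite, so (6) holds with $B$ independent of $\lambda$, and Lemma 1 applies.

The first $m$ periods take $m/\kappa+O(1)$ rounds, where $1/\kappa$ is the length of the extended list plus $\sum_i\nu_i$. If the $t$-th move is an inserted one, its scores are at least $1-2^{-t}$. This gives the last assertion. □

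### 4.3 Exactly One Statistic Is Ordered

**Theorem 3.** *Consider learners $(\phi_1,1)$ and $(\phi_2,1)$ such that $d=\phi_1-\phi_2$ is not constant. A statistic $\psi$ is ordered if and only if*

$$\psi=\alpha d+\beta\qquad\text{for some }\alpha\ge0,\ \beta\in\mathbb R .$$

*Every other statistic is reversible, already in $\mathbb R^4$.*

**Proof.** The steps are bounded, so Proposition 1 gives $P^1_d-P^2_d\le C\lambda T$. This proves that the stated statistics are ordered.

Suppose that $\psi$ is not of this form. Regard $d$ and $\psi$ as linear functionals on the finitely supported signed measures on $\mathbb R$ with total mass zero. The first functional is nonzero. The second is either linearly independent of it or a negative multiple of it. In both cases, some such measure $\mu$ has $\mu(d)<0<\mu(\psi)$.

Perturb its weights to rationals, keeping total mass zero, and clear denominators. Pairing positive with negative unit atoms gives finitely many pairs $(p_l,q_l)$ with

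$$
\sum_l\big(d(p_l)-d(q_l)\big)<0<\sum_l\big(\psi(p_l)-\psi(q_l)\big).
\tag{8}
$$

For each pair $(p,q)$, take equally spaced points $p=\sigma_0,\sigma_1,\dots,\sigma_m=q$. Form the $m$ positive moves with score vectors $(\sigma_{j-1},\sigma_j)$. Their contribution to $P^1_\psi-P^2_\psi$ telescopes to exactly $\psi(p)-\psi(q)$. Their contribution to $\gamma_{12}$ is

$$\sum_{j=1}^m\big(\phi_2'(\sigma_j)-\phi_1'(\sigma_{j-1})\big)(\sigma_{j-1}-\sigma_j).$$

This is a difference of Riemann sums of monotone functions, and it tends to $-(d(p)-d(q))$ as $m\to\infty$.

By (8), the combined list has $\gamma_{12}>0$ for some fixed large $m$. Each repetition of it increases $P^1_\psi-P^2_\psi$ by the same positive amount. Apply Lemma 2. The inserted examples are negatives, and the prefix and an unfinished repetition contribute $O(1/\lambda)$. Hence $\psi$ is reversible. □

**Corollary 1.** *In the setting of Theorem 3, the following hold.*

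1. *The number of false negatives of the sign rule is reversible, whatever the two losses are.*
2. *For CSOGD-II with $\rho_1>\rho_2$, the only ordered statistics are $\alpha h+\beta$ with $\alpha\ge0$.*
3. *For CSOGD-I with $\rho_1>\rho_2\ge1$, every ordered statistic is constant on $(-\infty,\rho_2]$. In particular, both $h$ and $r$ are reversible.*
4. *Under the prediction rule of Algorithm 1, expected false negatives are ordered if and only if $\phi_1-\phi_2$ is a positive multiple of $r$ plus a constant.*

**Proof.** For item 1, $d$ is continuous and $\mathrm I_{(z\le0)}$ is not. For items 2 and 3, $d$ equals $(\rho_1-\rho_2)h$ and $(\rho_1-z)_+-(\rho_2-z)_+$, respectively. Item 4 is the case $\psi=r/2$. □

**Remark.** Item 3 separates the two algorithms of [1]. The quantity that a larger margin is guaranteed to improve does not distinguish a bad miss from a correct prediction with score $1$. Item 4 shows that the dependence on $\rho$ in (2) is forced, up to reparametrization and additive constants.

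### 4.4 All Possible Responses of CSOGD-II

Theorem 1 compares two cost vectors at a time. We now show that, up to scale, three or more runs obey no further relation.

**Theorem 4.** *Let $\mathbf c^1,\dots,\mathbf c^N$ be distinct cost vectors, and let $\mathbf F^1,\dots,\mathbf F^N\in[0,\infty)^2$. The following are equivalent.*

1. *$(\mathbf c^i-\mathbf c^j)\cdot(\mathbf F^i-\mathbf F^j)\le0$ for all $i,j$.*
2. *There is $\kappa>0$ such that, for every $\lambda\in(0,1]$, some infinite stream gives $\mathbf H^i/T\to\kappa\mathbf F^i$ for all $N$ runs of CSOGD-II.*

*When they hold, the stream can be chosen in $\mathbb R^{N+2}$ with $\mathbf H^i=\kappa T\,\mathbf F^i+O(1/\lambda)$.*

**Proof.** Assume item 2. Divide (3) by $T$, let $T\to\infty$, and then let $\lambda\to0$. This gives item 1.

Assume item 1. For each class $k\in\{p,n\}$, take one move with scores $z_i=1-F^i_k$, reading $1$ as $1^-$. All learners update on both moves, so

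$$\gamma_{ij}=-(\mathbf c^i-\mathbf c^j)\cdot(\mathbf F^i-\mathbf F^j)\ge0 .$$

Each repetition adds $\mathbf F^i$ to $\mathbf H^i$, up to summable errors. Lemma 2 completes the proof. □

**Remark.** Batch learning is strictly more constrained. If $\mathbf w^i$ minimizes $\Omega(\mathbf w)+\mathbf c^i\cdot\mathbf H(\mathbf w)$ for any fixed regularizer $\Omega$, then the terms $\mathbf c^i\cdot(\mathbf H^i-\mathbf H^j)$ have nonpositive sum along every directed cycle of indices. Consider

$$\mathbf c^1=(1,1),\quad\mathbf c^2=(1,2),\quad\mathbf c^3=(2,1),\qquad\mathbf F^1=(1,2),\quad\mathbf F^2=(2,2),\quad\mathbf F^3=(1,1).$$

Item 1 holds with equality, but the cycle $1\to2\to3\to1$ has sum $-1+3-1>0$. Hence CSOGD-II can respond to costs in a way that no such batch objective reproduces, however small $\lambda$ is.

The error term in (4) is also exact, including at the balanced-accuracy cost $\rho_1=T_n/T_p$.

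**Theorem 5.** *Let $\tau\ge\rho_1>\rho_2>0$ and $\lambda\in(0,1]$, and suppose that*

$$K:=\frac{\lambda(\rho_1^2+\tau)}{2(\rho_1-\rho_2)}\le2 .$$

*For every $\varepsilon>0$, there is a stream in $\mathbb R^4$ on which $T_n/T_p\to\tau$ and the two runs in (4) satisfy $\lim(H^1_p-H^2_p)/T_p\ge K-\varepsilon$.*

**Proof.** Fix a large integer $m$. A period contains:

- one positive move with scores $(1-E,1^-)$, where $E>0$;
- $m-1$ positive moves with scores $(1^-,1)$;
- on average, $\nu_1$ negative moves with scores $(1^-,1)$ and $\nu_2$ with scores $(1,1^-)$, where $\nu_1+\nu_2=m\tau$.

Noninteger averages are implemented by rounding, as in Lemma 2. Let $X$ be the average sum of $bz^\top+zb^\top+\lambda bb^\top$ over a period. Then

$$X_{11}+X_{22}-2X_{12}=-2(\rho_1-\rho_2)E+\lambda\big[(\rho_1-\rho_2)^2+(m-1)\rho_1^2+m\tau\big].$$

Choose $E$ to make this zero, so that $E/m\to K$ as $m\to\infty$. Next,

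$$X_{11}-X_{22}=\big[2\rho_1(m-E)+\lambda m\rho_1^2-2\rho_2-\lambda\rho_2^2\big]+(2+\lambda)(\nu_1-\nu_2).$$

The bracket divided by $m$ tends to $2\rho_1(1-K)+\lambda\rho_1^2$. Since $2\rho_1K>\lambda\rho_1^2$ and $K\le2$, this limit has absolute value less than $2\rho_1\le2\tau$. For large $m$, we can therefore choose $\nu_1,\nu_2\ge0$ with sum $m\tau$ so that $X_{11}=X_{22}$.

Now $X=X_{22}\mathbf 1\mathbf 1^\top$, where $X_{22}=2\rho_2+\lambda\rho_2^2+(2+\lambda)\nu_2>0$. Thus (6) holds for some $B$, and Lemma 1 applies. Each period has $m$ positives and adds $E$ to $H^1_p-H^2_p$, up to summable errors. The limit in the statement is therefore $E/m$. □

### 4.5 Other Geometries

Quasi-additive learners [19], such as balanced Winnow and the $p$-norm algorithms, accumulate their updates in a vector $\boldsymbol\theta$ and predict through a link $\Phi$. Their version of CSOGD-II is

$$\mathbf w_t=\Phi(\boldsymbol\theta_t),\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\lambda b_t\mathbf v_t,\qquad\boldsymbol\theta_1=0,$$

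with $b_t$ as in (1).

**Theorem 6.** *Let $\Phi$ be the gradient of a continuously differentiable convex function on $\mathbb R^n$, with $\Phi(0)=0$. Fix any $\rho_1>\rho_2>0$. On streams in $\mathbb R^n$, the statistic $h$ is ordered if $\Phi$ is linear, and reversible otherwise.*

**Proof.** If $\Phi$ is linear, its matrix $A$ is symmetric and positive semidefinite. The vectors $A^{1/2}\boldsymbol\theta_t$ follow CSOGD-II on the instances $A^{1/2}\mathbf x_t$, with the same scores. The proof of Theorem 1 then gives (4), with the error multiplied by $\|A\|$.

Otherwise $\Phi$, being continuous, is not additive. Put $D(\boldsymbol\theta,\boldsymbol\delta)=\Phi(\boldsymbol\theta+\boldsymbol\delta)-\Phi(\boldsymbol\theta)$, and choose $\boldsymbol\theta_0,\boldsymbol\delta_0$ with

$$\mathbf g:=D(\boldsymbol\theta_0,\boldsymbol\delta_0)-D(0,\boldsymbol\delta_0)\ne0 .$$

Describe the two runs by the state $(\boldsymbol\theta,\boldsymbol\delta)=(\boldsymbol\theta^2,\boldsymbol\theta^1-\boldsymbol\theta^2)$. We use pushes as in Lemma 1, with one constant $C_0$ large enough to keep all scores in $(-1,1)$ along the bounded paths below.

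A positive push by $\boldsymbol\xi$ adds $(\rho_2\boldsymbol\xi,(\rho_1-\rho_2)\boldsymbol\xi)$ to the state, and a negative push adds $(\boldsymbol\xi,0)$. Two pushes therefore reach $(0,\boldsymbol\delta_0)$. A positive push also adds $-\boldsymbol\xi\cdot\bar D/\lambda$ to $H^1_p-H^2_p$, where $\bar D$ is the average of $D$ over its rounds.

From $(0,\boldsymbol\delta_0)$, repeat the following closed loop: a positive push by $\varepsilon\mathbf g$, a negative push by $\boldsymbol\theta_0$, a positive push by $-\varepsilon\mathbf g$, and a negative push by $-\boldsymbol\theta_0$.

By continuity, we can fix $\varepsilon>0$ so that $D$ stays within $\|\mathbf g\|/4$ of $D(0,\boldsymbol\delta_0)$ during the first push, and within $\|\mathbf g\|/4$ of $D(\boldsymbol\theta_0,\boldsymbol\delta_0)$ during the third. Each loop then adds at least $\varepsilon\|\mathbf g\|^2/(2\lambda)$ to $H^1_p-H^2_p$, and takes at most $4(C_0+1)/\lambda$ rounds. The initial pushes and an unfinished loop contribute $O(1/\lambda)$. Hence $h$ is reversible. □

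## 5 Application to Online Anomaly Detection

Suppose an operator raises the cost of a missed anomaly from $\rho_2\ge1$ to $\rho_1$. We work out what can happen to the detection rate. The statements below are consequences of Section 4, and we report no experiments.

### 5.1 How Far Sensitivity Can Fall

For CSOGD-I, apply Lemma 2 to the single positive move with scores $(-1,1/2)$. Both steps equal $1$, so $\gamma_{12}=0$. On the resulting stream, sensitivity tends to $1$ at the lower cost and to $0$ at the higher cost.

For CSOGD-II, take $m$ positive moves. Give learner 1 the score $-1$ on all of them. Give learner 2 the score $1^-$ on $m-1$ of them and $1-2m$ on the last. Both learners always update, and both sums of scores equal $-m$, so $\gamma_{12}=0$. Raising the cost lowers the limiting sensitivity from $1-1/m$ to $0$. This agrees with (4), because the two runs have the same average positive hinge loss.

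In both examples, the specificity of each run tends to $1$.

### 5.2 What Can Be Guaranteed

Let $\rho_1=T_n/T_p$ and $\rho_2\le\rho_1/2$. Use the learning rate $\lambda=U/\sqrt{\rho_1^2T_p+T_n}$, which suits comparators of norm at most $U$. By (4), the average hinge loss of CSOGD-II on anomalies rises by at most

$$U\sqrt{\frac1{T_p}+\frac1{T_n}} .$$

By (5) with $\bar\rho=\rho_1$, the expected sensitivity of CSOGD-III falls by at most half this amount. Both bounds hold on every stream. They vanish as the two class counts grow, however imbalanced the classes are.

## 6 Conclusion

We determined what a higher class cost guarantees in the CSOGD framework: it improves the difference between the new and old losses, and no other statistic of the positive scores. For CSOGD-II this is the positive hinge loss. For CSOGD-I it is a quantity that is constant near the decision boundary. For CSOGD-III it is the expected number of misses. We also characterized the joint responses of CSOGD-II up to scale, found its exact error constant, and showed that nonlinear links lose the guarantee.

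The converse results use streams tailored to the learners and the learning rate, so they do not predict typical behavior. They also use the hinge loss on negatives, as both algorithms of [1] do. Smooth losses on both classes and second-order updates [7] remain open.
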